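# A Short Analysis of the Last Iterate of Online Composite Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Composite Mirror Descent, Last Iterate, Online Learning, Error Analysis

## Abstract

Lei and Zhou proved that the last iterate of online composite mirror descent, with step sizes proportional to $t^{-\theta}$, has expected excess regularized risk $O(\max(T^{-\theta}\log T,T^{\theta-1}))$. Their theorem allows Hölder continuous subgradients and assumes no bound on the iterates or the gradients. We give a short, self-contained proof. After a constant is added to the objective function, the one-step progress bound has no additive error term. Weighted tail averages of the shifted risk then satisfy a one-line multiplicative recursion, which gives the rate directly. No preliminary estimate of the iterates, the gradients or the risk is needed. The proof covers every case of the original theorem, and it allows every $0<\theta<1$ whatever the Hölder exponents are.

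## 1 Introduction

Mirror descent adapts gradient descent to a non-Euclidean geometry (Nemirovsky & Yudin, 1983). Its composite form linearizes the loss but leaves the regularizer intact, so that the iterates inherit structure such as sparsity (Duchi et al., 2010). Averaging can erase that structure, which is one reason to study the last iterate.

Let $\mathcal W=\mathbb R^d$ carry a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Throughout, the **mirror map** $\Psi:\mathcal W\to\mathbb R$ is differentiable and $\sigma$-strongly convex with $\sigma>0$, that is,

$$D_\Psi(u,w):=\Psi(u)-\Psi(w)-\langle u-w,\nabla\Psi(w)\rangle\ge\frac\sigma2\|u-w\|^2,\qquad\forall u,w\in\mathcal W.$$

Examples $(x_t,y_t)$ are drawn independently from a probability measure $\rho$ on $\mathcal X\times\mathcal Y\subset\mathbb R^d\times\mathbb R$. The loss $\phi:\mathbb R\times\mathbb R\to[0,\infty)$ is convex in its second argument, and $\phi'_-$ is its left derivative in that argument. The regularizer $r:\mathcal W\to[0,\infty)$ is convex. Write

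$$\ell_t(w)=\phi(y_t,\langle w,x_t\rangle),\qquad \ell_t'(w)=\phi'_-(y_t,\langle w,x_t\rangle)x_t\in\partial\ell_t(w).$$

Given deterministic step sizes $\eta_t>0$, **online composite mirror descent** starts at $w_1=0$ and sets

$$w_{t+1}=\arg\min_{w\in\mathcal W}\ \eta_t\langle w-w_t,\ell'_t(w_t)\rangle+\eta_tr(w)+D_\Psi(w,w_t).\tag{1.1}$$

The risk and the regularized risk are

$$\mathcal E^\phi(w)=\int_{\mathcal X\times\mathcal Y}\phi(y,\langle w,x\rangle)\,d\rho,\qquad\mathcal E^{\phi,r}(w)=\mathcal E^\phi(w)+r(w).$$

Our aim is a simple proof of the main theorem of Lei & Zhou (2017), whose assumptions we adopt.

**Assumption 1.** The quantities $R=\sup_{x\in\mathcal X}\|x\|_*$, $\sup_{y\in\mathcal Y}\phi(y,0)$ and $\sup_{y\in\mathcal Y}|\phi'_-(y,0)|$ are finite.

**Assumption 2.** For some $q\in[0,1]$ and $L_q\ge0$,

$$|\phi'_-(y,a)-\phi'_-(y,\tilde a)|\le L_q|a-\tilde a|^q,\qquad\forall a\neq\tilde a\in\mathbb R,\ y\in\mathcal Y.$$

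These assumptions make the risk finite everywhere. They cover the hinge loss ($q=0$) and the least squares and logistic losses ($q=1$).

As an illustration, here is the result for the $\ell_1$-regularizer, which is Theorem 1 of Lei & Zhou (2017). Let $\mathbf 1=(1,\dots,1)$. Call $\|\cdot\|_*$ monotonic if $\|x\|_*\le\|\tilde x\|_*$ whenever $|x(i)|\le|\tilde x(i)|$ for all $i$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\|\cdot\|_*$ be monotonic, and let $w^*$ minimize $\mathcal E^\phi$. Take $r(w)=\lambda\|w\|_1$ with $0\le\lambda\le\lambda_0$, and take $\eta_t=\eta t^{-1/2}$, where $\eta>0$ satisfies*

$$4\eta\max\big(R^2L_q^{\frac2{1+q}},\lambda^2\|\mathbf 1\|_*^2\big)\le\sigma.\tag{1.2}$$

*Then, with a constant $c$ that does not depend on $T$ or $\lambda$,*

$$\mathbb E[\mathcal E^\phi(w_T)]-\mathcal E^\phi(w^*)\le cT^{-\frac12}\log(eT)+\lambda\|w^*\|_1.$$

## 2 Main Results

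General regularizers are subject to the following condition, in which $r'(w)\in\partial r(w)$ is a fixed choice of subgradient.

**Assumption 3.** For some $p\in[0,1]$ and $L_p\ge0$,

$$\|r'(w)-r'(\tilde w)\|_*\le L_p\|w-\tilde w\|^p,\qquad\forall w\ne\tilde w\in\mathcal W.$$

The constants in our bound are

$$C_\theta=\begin{cases}3,&0\le\theta\le\frac12,\\ \frac5{2\theta-1},&\frac12<\theta<1,\end{cases}\qquad M_\theta=\begin{cases}3,&\theta=0,\\ 3+\frac2\theta,&0<\theta<1.\end{cases}$$

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold, and let $\eta>0$ satisfy*

$$4\eta\max\big(R^2L_q^{\frac2{1+q}},L_p^{\frac2{1+p}}\big)\le\sigma.\tag{2.1}$$

*Take $\eta_t=\eta t^{-\theta}$, where either $0<\theta<1$ or $\theta=p=q=0$. Then for all $T\in\mathbb N$ and $w\in\mathcal W$,*

$$\mathbb E[\mathcal E^{\phi,r}(w_T)]-\mathcal E^{\phi,r}(w)\le c\max\big(T^{-\theta}\log(eT),T^{\theta-1}\big),\tag{2.2}$$

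*where*

$$c=e^{M_\theta}\Big[C_\theta\big(1+\mathcal E^{\phi,r}(w)\big)+\eta^{-1}D_\Psi(w,0)\Big].$$

*In particular, $\theta=\frac12$ gives the rate $O(T^{-1/2}\log T)$.*

Taking $w$ to be a minimizer of $\mathcal E^{\phi,r}$ gives Theorem 2 of Lei & Zhou (2017) in full. Their step size condition is (2.1) when $q>0$ and implies (2.1) when $q=0$. Their range $\frac{\max(p,q)}{1+\max(p,q)}\le\theta<1$ is contained in ours, including the constant step sizes that it allows when $p=q=0$. Their condition $r(0)=0$ is not needed. We have not optimized $c$, and their explicit constant can be smaller, notably for small positive $\theta$.

### 2.1 Earlier proofs

The obstacle in Theorem 2 is that the error made in one step depends on the current risk, which is not known to be bounded. Lei & Zhou (2017) overcome it in stages. They confine the iterates to a growing ball, deduce gradient bounds, and apply a last-iterate error decomposition to bound the risk. A second application gives the rate, and a third is needed for the smallest admissible $\theta$. For kernel gradient descent, Lin & Zhou (2018) also use a preliminary estimate, such as a bound on the expected risks obtained by induction.

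Much of the later work compares the iterates with auxiliary convex combinations, following Zamani & Glineur (2025). Liu & Zhou (2024) treat composite mirror descent in this way. They assume a uniform bound on the noise, which the assumptions above do not supply even for least squares. Garrigos et al. (2025), Attia et al. (2025) and Vaidyan et al. (2026a) remove that assumption for smooth losses in Euclidean geometry, with constant step sizes.

Vaidyan et al. (2026b) extend this to decreasing step sizes. Their Lemma 3.4 allows a risk-dependent error and contains an exponential factor like the one in Lemma 5 below. It is proved with auxiliary points and specially chosen weights. Condat & Richtárik (2026) replace the auxiliary points by a Moreau envelope and obtain exact bounds for smooth problems with bounded variance in Hilbert space. These proximal results admit more general regularizers than Assumption 3, but they do not contain Theorem 2.

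The proof below uses no preliminary bound, auxiliary sequence of points or envelope. It compares the iterates only with $w$ and with one another.

### 2.2 Linearly decaying step sizes

Our two main lemmas are not tied to polynomial step sizes. Linear decay is known to remove the logarithm in several other settings (Zamani & Glineur, 2025; Defazio et al., 2023; Liu & Zhou, 2024; Vaidyan et al., 2026b). It does so here too, as we check in Appendix B.

**Corollary 3.** *Let Assumptions 1, 2, 3 and (2.1) hold. Fix $T$ and take $\eta_t=\eta(T+1-t)T^{-3/2}$ for $t\le T$. Then for all $w\in\mathcal W$,*

$$\mathbb E[\mathcal E^{\phi,r}(w_T)]-\mathcal E^{\phi,r}(w)\le2e^2\big[1+\mathcal E^{\phi,r}(w)+\eta^{-1}D_\Psi(w,0)\big]T^{-\frac12}.$$

## 3 Ideas and Novelty in the Analysis

From now on, write $F=\mathcal E^{\phi,r}$ and $f_t=\ell_t+r$. The idea is to bound the shifted risk $F+b$ up to a factor close to one, and to subtract $F(w)+b$ only at the end. The first lemma is a one-step progress bound for the shifted objective. The choice $b=1$ suffices except when $\theta=0$.

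**Lemma 4.** *Let Assumptions 1, 2, 3 and (2.1) hold. Let $b=1$, or let $b\ge1$ be arbitrary if $p=q=0$. Put $\kappa=1/(2b\eta)$. Then for any positive step sizes, every sample, every $t$ and every $u\in\mathcal W$,*

$$\eta_t(1-\kappa\eta_t)\big[f_t(w_t)+b\big]\le\eta_t\big[f_t(u)+b\big]+D_\Psi(u,w_t)-D_\Psi(u,w_{t+1}).\tag{3.1}$$

The whole error of the step is now in the factor $1-\kappa\eta_t$. The second lemma carries these factors to the last iterate.

**Lemma 5.** *Let $b,\kappa>0$. Suppose that (3.1) holds and $\kappa\eta_t\le\frac12$ for all $t\le T$. Put*

$$s_k=\sum_{t=k}^T\eta_t,\qquad\delta=2\kappa\eta_T+\sum_{k=1}^{T-1}\frac{\kappa\eta_k^2}{s_{k+1}}.$$

*Then for all $w\in\mathcal W$,*

$$\mathbb E[F(w_T)]+b\le e^\delta\Big[F(w)+b+\frac{D_\Psi(w,0)}{s_1}\Big].\tag{3.2}$$

For $0<\theta<1$, both $\delta$ and $1/s_1$ are at most of the order claimed in (2.2). So (3.2) gives the boundedness of the risk and the rate at once.

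The ingredients have the following sources.

- The mirror step calculation is that of Duchi et al. (2010), with the passage from $r(w_{t+1})$ to $r(w_t)$ made by Lei & Zhou (2017).
- Controlling a gradient term through non-negativity of the loss is the self-bounding principle (Srebro et al., 2010; Ying & Zhou, 2017).
- Bounding a Hölder remainder by a quadratic plus a constant is familiar from Nesterov (2015).
- Comparing a tail average with its first iterate is due to Shamir & Zhang (2013); see also Lin et al. (2016) and Orabona (2020). Normalization by tail sums of step sizes appears in Defazio et al. (2023).
- The closest precedent for Lemma 5 is Evron et al. (2025). They combine self-bounding with a multiplicative form of the Shamir–Zhang argument for least squares with constant step size and zero minimal risk, where no additive error arises in the first place.

What we add is the observation that, after the shift, a purely multiplicative argument handles noisy, non-smooth and composite problems, and is accurate enough to give their excess risk. We also obtain (3.1) without estimating a gradient norm, by using $f_t\ge0$ at one point on the ray from $w_t$ through $w_{t+1}$. This treats all Hölder exponents together.

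## 4 Proving Main Results

Besides the two lemmas above, we need only an elementary estimate, proved in Appendix A. Write $\epsilon_T=\max(T^{-\theta}\log(eT),T^{\theta-1})$.

**Lemma 6.** *For $0\le\theta<1$, the quantity*

$$\Delta_T=T^{-\theta}+\frac{T^\theta}2\sum_{k=1}^{T-1}\frac{k^{-2\theta}}{T-k}$$

*is at most $C_\theta\epsilon_T$. If $\theta>0$, it is also at most $M_\theta$.*

*Proof of Lemma 4.* Let $v\in\mathcal W$ and $z=\|v\|\sqrt{\sigma/(4\eta)}$. Let $(h,\alpha,L)$ be either $(\ell_t,q,L_qR^{1+q})$ or $(r,p,L_p)$. In both cases $h'$ is $\alpha$-Hölder continuous with constant $L$, and (2.1) gives $L\|v\|^{1+\alpha}\le z^{1+\alpha}$. A finite convex function on a line is the integral of any choice of its subgradients, so

$$h(w_t+v)-h(w_t)-\langle v,h'(w_t)\rangle=\int_0^1\langle v,h'(w_t+\tau v)-h'(w_t)\rangle\,d\tau\le\frac{z^{1+\alpha}}{1+\alpha}\le\frac12\Big(\frac{z^2}b+b\Big).$$

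The last step is the inequality of arithmetic and geometric means: $z^{1+\alpha}\le\frac{1+\alpha}2z^2+\frac{1-\alpha}2$ if $b=1$, and $z\le\frac12(z^2/b+b)$ if $\alpha=0$. Since $h(w_t+v)\ge0$,

$$0\le h(w_t)+\langle v,h'(w_t)\rangle+\frac12\Big(\frac{z^2}b+b\Big),\qquad h\in\{\ell_t,r\}.\tag{4.1}$$

Put $g=\ell_t'(w_t)+r'(w_t)$. Adding the two inequalities in (4.1) gives

$$-\langle v,g\rangle-\frac{\kappa\sigma}2\|v\|^2\le f_t(w_t)+b,\qquad\forall v\in\mathcal W.\tag{4.2}$$

By optimality in (1.1), $\nabla\Psi(w_t)-\nabla\Psi(w_{t+1})=\eta_t(\ell_t'(w_t)+\xi)$ for some $\xi\in\partial r(w_{t+1})$. Expanding the definition of $D_\Psi$ therefore gives

$$D_\Psi(u,w_{t+1})-D_\Psi(u,w_t)=\eta_t\langle u-w_{t+1},\ell_t'(w_t)+\xi\rangle-D_\Psi(w_{t+1},w_t).$$

By convexity,

$$\begin{aligned}\langle u-w_{t+1},\ell_t'(w_t)\rangle&\le\ell_t(u)-\ell_t(w_t)-\langle w_{t+1}-w_t,\ell_t'(w_t)\rangle,\\ \langle u-w_{t+1},\xi\rangle\le r(u)-r(w_{t+1})&\le r(u)-r(w_t)-\langle w_{t+1}-w_t,r'(w_t)\rangle.\end{aligned}$$

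With the strong convexity of $\Psi$, this yields

$$D_\Psi(u,w_{t+1})-D_\Psi(u,w_t)\le\eta_t[f_t(u)-f_t(w_t)]-\eta_t\langle w_{t+1}-w_t,g\rangle-\frac\sigma2\|w_{t+1}-w_t\|^2.$$

The last two terms together equal $\kappa\eta_t^2$ times the left side of (4.2) at $v=(w_{t+1}-w_t)/(\kappa\eta_t)$. So their sum is at most $\kappa\eta_t^2[f_t(w_t)+b]$, and rearranging gives (3.1). □

*Proof of Lemma 5.* Define

$$a_t=\mathbb E[F(w_t)]+b,\qquad m_k=\frac1{s_k}\sum_{t=k}^T\eta_t(1-\kappa\eta_t)a_t.$$

Let $u$ depend only on the first $k-1$ examples. Sum (3.1) over $t=k,\dots,T$ and discard $-D_\Psi(u,w_{T+1})$. All remaining terms are non-negative, and $(x_t,y_t)$ is independent of $(u,w_t)$ for $t\ge k$. Taking expectations gives

$$m_k\le\mathbb E[F(u)]+b+\frac{\mathbb E[D_\Psi(u,w_k)]}{s_k}.$$

We use this with $k=1$ and $u=w$, and then with any $k$ and $u=w_k$:

$$m_1\le F(w)+b+\frac{D_\Psi(w,0)}{s_1},\qquad m_k\le a_k.\tag{4.3}$$

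The first inequality shows in particular that $a_1,\dots,a_T$ are finite. The second gives, for $k<T$,

$$s_{k+1}m_{k+1}=s_km_k-\eta_k(1-\kappa\eta_k)a_k\le(s_{k+1}+\kappa\eta_k^2)\,m_k.$$

Hence

$$(1-\kappa\eta_T)a_T=m_T\le m_1\prod_{k=1}^{T-1}\Big(1+\frac{\kappa\eta_k^2}{s_{k+1}}\Big).$$

Since $1+x\le e^x$ for all $x$, and $(1-x)^{-1}\le e^{2x}$ for $0\le x\le\frac12$, we get $a_T\le e^\delta m_1$. The first inequality in (4.3) now gives (3.2). □

*Proof of Theorem 2.* Fix $T$. Take $b=1$ if $\theta>0$ and $b=\log(eT)$ if $\theta=p=q=0$. Lemma 4 applies and $\kappa\eta_t=t^{-\theta}/(2b)\le\frac12$, so (3.2) holds. Subtracting $F(w)+b$ and using $e^\delta-1\le\delta e^\delta$ and $b\ge1$, we obtain

$$\mathbb E[F(w_T)]-F(w)\le e^\delta\Big[b\delta\,\big(1+F(w)\big)+\frac{D_\Psi(w,0)}{s_1}\Big].\tag{4.4}$$

The step sizes are non-increasing, so $s_{k+1}\ge(T-k)\eta T^{-\theta}$ for $0\le k<T$. This and Lemma 6 give

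$$\frac1{s_1}\le\frac{\epsilon_T}\eta,\qquad b\delta\le\Delta_T\le C_\theta\epsilon_T.$$

Also $\delta\le M_\theta$. For $\theta>0$ this follows from the second bound in Lemma 6, and for $\theta=0$ it follows from $b\delta\le3\epsilon_T=3b$. Substituting these three bounds into (4.4) proves (2.2). □

*Proof of Theorem 1.* Assumption 3 and the condition on $L_p$ in (2.1) were used only to obtain (4.1) for $h=r$. For $r=\lambda\|\cdot\|_1$ and $b=1$, that inequality is immediate. Indeed, monotonicity gives $\|r'(w_t)\|_*\le\lambda\|\mathbf 1\|_*$, so (1.2) gives $-\langle v,r'(w_t)\rangle\le z\le\frac12(z^2+1)$.

Thus (2.2) holds with $\theta=\frac12$ and $w=w^*$. Since $\mathcal E^\phi\le F$ and $F(w^*)=\mathcal E^\phi(w^*)+\lambda\|w^*\|_1$, the claim follows with

$$c=e^7\big[3\big(1+\mathcal E^\phi(w^*)+\lambda_0\|w^*\|_1\big)+\eta^{-1}D_\Psi(w^*,0)\big].\qquad\square$$

## Appendix

### A Proof of Lemma 6

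For $1\le k<T$, let $j=\min(k,T-k)$. Then $k(T-k)\ge jT/2$ and $j\le k\le T$, so

$$\frac{k^{-2\theta}}{T-k}=\frac{k^{1-2\theta}}{k(T-k)}\le\frac{2\max(T^{1-2\theta},j^{1-2\theta})}{jT}.$$

Each $j$ comes from at most two values of $k$. Therefore

$$\Delta_T\le T^{-\theta}+2\sum_{j=1}^T\frac{\max(T^{-\theta},T^{\theta-1}j^{1-2\theta})}j.$$

If $\theta\le\frac12$, the maximum is its first entry, and $\sum_{j\le T}j^{-1}\le\log(eT)$ gives $\Delta_T\le3\epsilon_T$. If $\theta>\frac12$, it is the second entry, and $\sum_{j\ge1}j^{-2\theta}\le\frac{2\theta}{2\theta-1}$ gives $\Delta_T\le\frac5{2\theta-1}\epsilon_T$.

Both entries are at most $j^{-\theta}$. Hence, for $\theta>0$, we also have $\Delta_T\le1+2\sum_{j\ge1}j^{-1-\theta}\le3+\frac2\theta$. □

### B Proof of Corollary 3

Since $\eta_t\le\eta$, Lemmas 4 and 5 apply with $b=1$ and give (4.4). For $0\le k<T$ and $n=T-k$, we have $s_{k+1}=\frac12\eta T^{-3/2}n(n+1)$. Thus $s_1\ge\frac12\eta\sqrt T$, and for $1\le k<T$,

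$$\frac{\kappa\eta_k^2}{s_{k+1}}=\frac{n+1}n\,T^{-3/2}\le2T^{-3/2}.$$

As $2\kappa\eta_T=T^{-3/2}$, it follows that $\delta\le2T^{-1/2}\le2$. Substitution into (4.4) proves the corollary. □
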